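# ON THE EXACT SMOOTHNESS THRESHOLD FOR A CLASS OF INVERSION-FREE LEVENBERG–MARQUARDT METHODS

Claude

*Autonomous unpublished manuscript*

We determine how smooth an operator $F$ between real Hilbert spaces $H_1$ and $H_2$ must be for the methods of Vaarmann [1], with rapidly decreasing regularization, to converge locally to a solution of

$$[F'(x)]^*F(x)=0 \tag{1}$$

when the derivative may have a kernel.

Fix an integer $q\ge2$ and put

$$p(s)=\sum_{i=0}^{q-1}(1-s)^i,\qquad J_k=F'(x_k),\qquad M_k=J_k^*J_k+\alpha_kI .$$

The method, started from $D_0=M_0^{-1}$, is

$$x_{k+1}=x_k-D_kJ_k^*F(x_k),\qquad D_{k+1}=D_k\,p(M_{k+1}D_k). \tag{2}$$

The positive numbers $\alpha_0$, $m$, $\xi$ are fixed, and throughout

$$0\le\alpha_{k+1}\le\alpha_k\le m\xi^k,\qquad \xi<1/q. \tag{3}$$

A rule that computes $\alpha_k$ from $x_j$, $F(x_j)$, $J_j$ ($j\le k$) and always respects (3) is called *admissible*. Examples, for $k\ge1$, are $\alpha_k=\alpha_0\xi^k$, $\alpha_k=0$ and $\alpha_k=\min\{\xi\alpha_{k-1},\|J_k^*F(x_k)\|\}$.

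Let $F$ be Fréchet differentiable in an open ball $S$ with centre $x^*$. We use one of two regularity conditions.

**(A)** $F(x^*)=0$ and $\operatorname{dist}(x,F^{-1}(0))\le C\|F(x)\|$ in $S$.

**(B)** The point $x^*$ solves (1). In $S$ the ranges of $F'(x)$ are closed, $\|[F'(x)]^+\|\le C$, and the orthogonal projectors $P(x)$ onto these ranges satisfy
$$\|P(y)(I-P(x))F(x)\|\le G\,(\|P(x)F(x)\|^2+\|x-y\|^2).$$

Condition (A) is the local error bound of [2]. Condition (B) permits a nonzero residual. Its last inequality will be used only for consecutive iterates, so it may be replaced by condition (10) of [1].

Let $\omega$ be the modulus of continuity of $F'$ in $S$, and set

$$\omega_q(t)=\exp\Big(-\sqrt{2\ln q\,\ln(1/t)}\Big),\qquad \ell=\limsup_{t\to0}\frac{\omega(t)}{\omega_q(t)},\qquad L_q=\frac1{e\sqrt q}.$$

Theorem 1 shows that, under (3) and either (A) or (B), the method converges locally and R-superlinearly if $C\ell<L_q$. Theorem 2 shows that neither the function $\omega_q$ nor the constant $L_q$ can be improved, whatever the admissible rule. Every Hölder continuous derivative has $\ell=0$, while $\omega_q$ satisfies the Dini condition. Thus Hölder continuity is more than is needed, and Dini continuity is not enough.

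Successive approximation of the inverse goes back to Ulm [3]; for least squares see also [4]. The theorems of [1] require a Lipschitz derivative. Their estimates also keep $D_k$ bounded while $\|I-M_kD_k\|\to0$ and $\alpha_k\to0$, which excludes a kernel at the limit. The closest earlier work on weaker smoothness is that of Ezquerro and Hernández [5], who treat Ulm's method with an $\omega$-conditioned derivative at regular solutions. For nonisolated solutions, Levenberg–Marquardt methods with a Hölder derivative are studied in [6, 7], where each linear system is solved exactly or to a controlled accuracy. It is known from [8] that the Schulz iteration for a fixed singular matrix amplifies errors in the kernel. The threshold found here comes from the competition between such amplification and the decay of $J_{k+1}-J_k$.

We begin with three auxiliary results. The letter $c$ denotes positive constants that may change from line to line, and $a\asymp b$ means $b/c\le a\le cb$. All $D_k$ are self-adjoint, $1-sp(s)=(1-s)^q$, and $\max\{0,q-cs\}\le p(s)\le q$ on $[0,2]$. For $D,M\ge0$ and $Y=D^{1/2}MD^{1/2}$ we have $Dp(MD)=D^{1/2}p(Y)D^{1/2}$ and $\|Y\|\le\|DM\|$. Therefore

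$$\|Y\|\le2\quad\Longrightarrow\quad 0\le Dp(MD)\le qD,\qquad Dp(MD)\ge qD-cDMD. \tag{4}$$

**Lemma 1.** *Let $\sigma>0$ and $w_k=q^{-k}k^{-\sigma}$, and define $r_k$ by $\omega_q(r_k)=w_k$. Then $r_k\le q^{-k^2/2}$ and*

$$r_{k+1}/r_k=(e^{-\sigma}q^{-1/2}+o(1))\,w_k. \tag{5}$$

*Moreover, $\omega_q(t')/\omega_q(t)\to1$ if $t\to0$ and $\ln(t'/t)=o(\sqrt{\ln(1/t)})$.*

Proof. We have $\omega_q(q^{-U^2/2})=q^{-U}$ for $U\ge0$. Hence $r_k=q^{-U_k^2/2}$ with $U_k=k+\sigma\log_qk$, and
$$\tfrac12(U_{k+1}^2-U_k^2)=U_k+\sigma/\ln q+\tfrac12+o(1).$$
The last assertion follows from the definition of $\omega_q$. ∎

**Lemma 2.** *Let $\lambda_0\ge\lambda_1\ge\dots\ge0$, $\lambda_0>0$, $d_0=1/\lambda_0$ and $d_{k+1}=d_kp(\lambda_{k+1}d_k)$. Then $\lambda_kd_k\le1$ and $d_k\le d_{k+1}\le qd_k$.*

1) *If $\lambda_k=\alpha_k$, then $d_k\ge q^k/c$, with $c=c(q,\alpha_0,m,\xi)$.*

2) *If $0<\lambda'\le\lambda\le\lambda_k\le\lambda+m'q^{-k}$, then $1-\lambda_kd_k\le cq^{-2k}$, with $c=c(q,\lambda',m')$.*

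Proof. The first statements follow by induction from $1\le p\le q$ on $[0,1]$. On this interval $p(s)\ge qe^{-cs}$, and in case 1) $\lambda_{k+1}d_k\le c(q\xi)^k$ is summable. This proves 1).

In case 2) the numbers $t_k=1-\lambda_{k+1}d_k$ satisfy
$$0\le t_k\le m'/(\lambda'+m')<1,\qquad t_{k+1}\le t_k^2+cq^{-k}.$$
Hence $t_k\to0$ uniformly. Eventually $t_{k+1}\le t_k/(2q)+cq^{-k}$, so $t_k\le cq^{-k}$. Finally, $1-\lambda_{k+1}d_{k+1}=t_k^q$. ∎

The next lemma is a Hilbert space form of the splitting of singular values used in [9].

**Lemma 3.** *Let (A) or (B) hold, with $\ell<\infty$, and let $C'>C$. In a smaller ball $S'$ about $x^*$ there are orthogonal projectors $\Pi(x)$ in $H_1$ and $P(x)$ in $H_2$ such that $P(x)F'(x)=F'(x)\Pi(x)$, and $F'(x)$ maps the range of $\Pi(x)$ onto that of $P(x)$ with an inverse of norm at most $C'$. With $f(x)=\|P(x)F(x)\|$ they satisfy*

$$\|P(x)-P(y)\|+\|\Pi(x)-\Pi(y)\|\le c\,\omega(\|x-y\|), \tag{6}$$

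$$\|F'(x)(I-\Pi(x))\|\le\omega(cf(x)),\qquad \|[F'(x)]^*(I-P(x))F(x)\|\le c\,\omega(cf(x))^2f(x), \tag{7}$$

$$\|P(y)(I-P(x))F(x)\|\le c\,\omega(\|x-y\|)\,\omega(cf(x))f(x)+c\,(f(x)^2+\|x-y\|^2). \tag{8}$$

*If $f(x)=0$, then $x$ solves (1), and in case (A) $F(x)=0$.*

Proof. Let $\mathcal J(x)$ be the self-adjoint operator $(v,v')\mapsto([F'(x)]^*v',F'(x)v)$ in $H_1\oplus H_2$. In case (B) its spectrum lies in $\{0\}\cup\{|s|\ge1/C\}$.

In case (A) the same is true at every zero $z\in S$. Indeed, let $v\perp\ker F'(z)$, and for small $t>0$ choose zeros $z_t$ with
$$\|z+tv-z_t\|\le C\|F(z+tv)\|+t^2.$$
The vectors $(z_t-z)/t$ are bounded, and their images under $F'(z)$ tend to zero as $t\to0$. A weak limit point $u$ therefore lies in the kernel, and $\|v\|\le\|v-u\|\le C\|F'(z)v\|$, as required. For $x$ near $x^*$ choose a zero $z$ with $\|x-z\|\le2C\|F(x)\|$. The spectrum of $\mathcal J(x)$ then lies within $\omega(\|x-z\|)$ of $\{0\}\cup\{|s|\ge1/C\}$.

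In both cases let $\Pi(x)\oplus P(x)$ be the spectral projector of $\mathcal J(x)$ for $|s|\ge1/C'$. It is block diagonal because it is a function of $\mathcal J(x)^2$, and it has the stated mapping properties. The Riesz integral over the circle $|s|=1/(2C')$ gives (6).

In case (B) the left sides of (7) vanish and (8) is assumed. In case (A) we have $\|(I-P(x))F'(x)\|\le\omega(\|x-z\|)$, so Taylor's formula gives
$$\|(I-P(x))F(x)\|\le2\omega(\|x-z\|)\|x-z\|.$$
For small $S'$ it follows that $\|F(x)\|\le2f(x)$ and $\|(I-P(x))F(x)\|\le c\,\omega(cf(x))f(x)$. Together with (6), this proves the remaining assertions. ∎

**1.** We first prove that $C\ell<L_q$ is sufficient. Write $F_k$, $f_k$, $P_k$, $\Pi_k$ for the values at $x_k$, and put

$$E_k=I-D_kM_k,\qquad \mu_k=\|\Pi_kE_k\Pi_k\|,\qquad \beta_k=\|(I-\Pi_k)E_k\Pi_k\|.$$

**Theorem 1.** *Suppose that*

1° *condition (A) or (B) holds in $S$ with the constant $C$;*

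2° $C\ell<1/(e\sqrt q)$;

3° *the parameters satisfy (3).*

*Then for every $x_0$ sufficiently close to $x^*$ the sequence (2) stays in $S$ and converges to a solution $\bar x$ of (1), with*
$$\|x_k-\bar x\|\le c\,q^{-k^2/2}.$$
*In case (A), $F(\bar x)=0$.*

Proof. Choose $C'>C$ and $\sigma>1$ with $C'\ell<e^{-\sigma}q^{-1/2}$, and take $w_k$, $r_k$ from Lemma 1. For a large $k_0$ we prove by induction on $k\ge k_0$ that $x_k\in S'$ and

$$f_k\le r_k,\qquad 0\le D_k\le\frac{2q^k}{\alpha_0}I,\qquad \mu_k\le\frac{w_k}k,\qquad \beta_k\le\frac1{k_0}+c_1\sum_{j=k_0}^{k-1}j^{-\sigma}. \tag{9}$$

Below, $o(1)$ refers to $k_0\to\infty$, uniformly in $k\ge k_0$. Since $\sigma>1$, (9) gives $\beta_k=o(1)$. The constants, including $c_1$, use only $\beta_k\le1$ and do not depend on $k_0$.

If $x_0=x^*$, all iterates equal $x^*$, and $D_k$ is a function of $J_0^*J_0$. Apply Lemma 2 at each spectral value $\lambda$, with $\lambda_k=\lambda+\alpha_k$. This gives
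$$I/c\le D_{k_0}\le q^{k_0}I/\alpha_0,\qquad \mu_{k_0}\le cq^{-2k_0},\qquad \beta_{k_0}=f_{k_0}=0.$$
The first $k_0$ steps depend continuously on $x_0$, uniformly in the parameters. Hence (9) holds at $k_0$ for $x_0$ close to $x^*$, and $x_{k_0}$ is as close to $x^*$ as we please.

Assume (9) up to the index $k$. By Lemma 1, $\omega(cf_k)\le(\ell+o(1))w_k$. The operator $M_k$ commutes with $\Pi_k$ and is bounded below on its range. Since $D_kM_k\Pi_k=\Pi_k-E_k\Pi_k$, we get

$$\|\Pi_kD_k\|=\|D_k\Pi_k\|\le c. \tag{10}$$

Let $v$ be the solution of $M_kv=J_k^*P_kF_k$ in the range of $\Pi_k$. Then $\|v\|\le C'f_k$ and $\|P_kF_k-J_kv\|\le c\alpha_kf_k$. The step is
$$s_k=x_{k+1}-x_k=-v+E_kv-D_kJ_k^*(I-P_k)F_k .$$
From (7), (9) and (10) we obtain
$$\|s_k\|\le(C'+o(1))f_k,\qquad \|P_k(F_k+J_ks_k)\|\le c(\alpha_k+\mu_k+w_k^2)f_k=o(w_k)f_k .$$
The steps after $k_0$ have total length at most $c\sum_{j\ge k_0}r_j$, so $x_{k+1}\in S'$. By (6)–(8),
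$$\|P_{k+1}(I-P_k)(F_k+J_ks_k)\|\le c(w_k^2+r_k)f_k=o(w_k)f_k.$$
The Taylor remainder is at most $\omega(\|s_k\|)\|s_k\|$. Therefore (5) gives
$$f_{k+1}\le(C'\ell+o(1))\,w_kf_k\le r_{k+1}.$$

We turn to the operators. Put $\Pi=\Pi_{k+1}$ and $\Pi'=I-\Pi$. Then
$$\|M_{k+1}-M_k\|+\|\Pi-\Pi_k\|\le cw_k,$$
$$\|M_k(I-\Pi_k)\|+\|M_{k+1}\Pi'\|\le c(\xi^k+w_k^2)\le cw_k,$$
and $\|D_k\|w_k\le ck^{-\sigma}$. It follows that $\|E_k\|\le c$, $\|\Pi D_k\|\le c$ and $\|D_kM_{k+1}\|\le1+o(1)$. By (4), $0\le D_{k+1}\le qD_k$.

Now $E_{k+1}=T^q$, where
$$T=I-D_kM_{k+1}=E_k-D_k(M_{k+1}-M_k).$$
By the preceding estimates, the blocks $T_{11}=\Pi T\Pi$, $T_{12}=\Pi T\Pi'$, $T_{21}=\Pi'T\Pi$ and $T_{22}=\Pi'T\Pi'$ satisfy
$$\|T_{11}\|\le cw_k,\quad \|T_{12}\|\le c(\xi^k+w_k^2),\quad \|T_{21}\|\le\beta_k+ck^{-\sigma},\quad \|T_{22}\|\le1+ck^{-\sigma}.$$
Every product in $(T^q)_{11}$ other than $T_{11}^q$ contains $T_{12}$. Every product in $(T^q)_{21}$ other than $T_{22}^{q-1}T_{21}$ contains $T_{11}$ or $T_{12}$. Thus
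$$\mu_{k+1}\le c(w_k^2+\xi^k)\le\frac{w_{k+1}}{k+1},\qquad \beta_{k+1}\le\beta_k+c_1k^{-\sigma},$$
which completes the induction.

Since $\|s_k\|\le cr_k$, the sequence converges at the stated rate, and $f(\bar x)=0$ by continuity. ∎

Note 1. The proof needs neither bounded $D_k$ nor $\|I-M_kD_k\|\to0$. It rests on the convergence of $\sum q^kw_k=\sum k^{-\sigma}$. By (5), the borderline $\sigma=1$ corresponds to the constant $1/(e\sqrt q)$.

**2.** We now show that the threshold is attained by one equation in two unknowns. Write $x=(u,y)\in\mathbb R^2$ and $\nu=(0,1)^T$, and let $Z$ be the line $y=0$.

**Theorem 2.** *For every $q\ge2$ and every admissible rule there is a function $F\in C^1(\mathbb R^2,\mathbb R)$, infinitely differentiable outside $Z$, such that*

1° *$F^{-1}(0)=Z$, $\nabla F=\nu$ on $Z$, and $|\nabla F-\nu|\le1/10$ everywhere;*

2° *the modulus of continuity of $\nabla F$ in the whole plane has $\ell=1/(e\sqrt q)$;*

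3° *every point of $Z$ is a limit of starting points for which the method (2) gives $|F(x_k)|\to\infty$.*

By 1°, both (A) and (B) hold near every solution with any $C>1$.

Proof. Given $x_0$ and vectors $g_k=(\theta_k,1+\varphi_k)^T$, define a *run* by applying (2) and the parameter rule with $y_k$ in place of $F(x_k)$ and $g_k^T$ in place of $J_k$. We construct divergent runs first and interpolate them afterwards. Put
$$a_k=D_kg_k,\qquad b_k=(a_k)_1,\qquad d_k=(D_k)_{11},\qquad \gamma_k=1-g_k^Ta_k .$$
Then $x_{k+1}=x_k-y_ka_k$ and

$$y_{k+1}=\rho_ky_k,\qquad \rho_k=1-(a_k)_2=\frac{\varphi_k+\gamma_k+\theta_kb_k}{1+\varphi_k}. \tag{11}$$

Let $\kappa=1-1/(4+\alpha_0)$. Suppose we are given $L\in(L_q,1]$, $\delta\in(0,1]$, $u_0\in\mathbb R$ and a compact set $K$ disjoint from $Z$. In steps a)–e) we find a run with arbitrarily small $y_0>0$, and an index $n$, such that

$$0<|y_{k+1}|\le\kappa|y_k|\quad(k<n),\qquad |y_{k+1}|\ge9|y_k|\quad(k\ge n), \tag{12}$$

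$$0\le\varphi_k\le L\omega_q(|y_k|),\quad|\theta_k|\le\delta\omega_q(|y_k|)\quad(k\le n),\qquad g_k=\nu\quad(k>n), \tag{13}$$

$$x_k\notin K,\qquad|x_k-x_j|>|y_j|/2\qquad(j\le n<k). \tag{14}$$

Choose $\sigma,\eta\in(0,1)$ with $e^{-\sigma}q^{-1/2}<(1-\eta)L$. By (5), for every large $N$,

$$(1-\eta)\frac{Lw_j}{1+Lw_j}\ge\frac{r_{j+1}}{r_j}\qquad(j\ge N). \tag{15}$$

Take $y_0=r_N$. Large indices $k_0<k_1<n$ will be chosen after $N$, in this order. Set $\varphi_k=Lw_{k+N}$ for $k<k_1$ and $\varphi_k=0$ afterwards, so that $\varphi_k\le q^{-k}$. Until step e) we take $\theta_k=-\tau_k$, where

$$\tau_k=0\quad(k\le k_0),\qquad \tau_k=\frac{q^{-k}}k\quad(k_0<k\le k_1),\qquad q^{-1}\le\frac{\tau_{k+1}}{\tau_k}\le q^{-5/9}\quad(k\ge k_1). \tag{16}$$

The constants in a) and b) do not depend on $N$, $k_0$, $k_1$ or the remaining freedom in (16).

a) *The steps $k\le k_0$.* Here $D_k$ is diagonal. Apply Lemma 2 to its two entries, with $\lambda_k=\alpha_k$ and $\lambda_k=(1+\varphi_k)^2+\alpha_k$ respectively. This gives
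$$d_k\ge q^k/c,\qquad 0\le\gamma_k\le c(q^{-2k}+\xi^k),\qquad \frac{\varphi_k}{1+\varphi_k}\le\rho_k\le\kappa.$$
By (15), $y_k\ge r_{k+N}$ for $k\le k_0+1$.

b) *Estimates for $k\ge k_0$.* Let $W_k=\max\{1,q^k\tau_k\}$. By (16),
$$W_k\le W_{k+1}\le qW_k,\qquad W_k\le q^{4k/9},\qquad q^k\tau_k\ge W_k/k\quad(k>k_0).$$
We claim that, for large $k_0$,

$$0\le D_k\le q^kI/\alpha_0,\qquad|a_k|\le k^2W_k,\qquad|\gamma_k|\le k^{-2}q^{-k}W_k^2. \tag{17}$$

This holds at $k_0$ by a). Assume it at $k$, and fix $\zeta$ with $\max\{q^{-1/9},q\xi\}<\zeta<1$. Write $D=D_k$, $M=M_{k+1}$, $\alpha=\alpha_{k+1}$, $g=g_{k+1}$ and $\Delta=g-g_k$, so that $|\Delta|\le4q^{-k}W_k$. The quantities
$$a=Dg=a_k+D\Delta,\qquad t=g^TDg=1-\gamma_k+2\Delta^Ta_k+\Delta^TD\Delta$$
satisfy
$$|a|\le(k^2+c)W_k,\qquad|1-t|\le ck^2q^{-k}W_k^2\le ck^2q^{-k/9}.$$
Since $\alpha\|D\|\le c(q\xi)^k$, we have $\|Y\|\le t+\alpha\|D\|\le2$. Thus (4) gives $0\le D_{k+1}\le qD$ and

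$$d_{k+1}\ge qd_k-c(|a|^2+\alpha\|D\|^2)\ge qd_k-c\zeta^kq^k. \tag{18}$$

Next, $a_{k+1}=p(DM)a$ and $DMa=ta+\alpha Da$, so that
$$(DM)^ia=t^ia+\alpha\sum_{j<i}t^{i-1-j}(DM)^jDa .$$
The matrix $(DM)^jD=D^{1/2}Y^jD^{1/2}$ is symmetric and has norm at most $2^j\|D\|$. Hence $|(DM)^ia|\le c|a|$ for $i<q$, and
$$g^T(DM)^jDa=a^T(DM)^ja=O(|a|^2).$$
It follows that
$$a_{k+1}=p(t)a+O(\alpha\|D\||a|)=a_k+D\Delta+O(\zeta^kW_k),$$
$$\gamma_{k+1}=(1-t)^q+O(\alpha|a|^2)=O(\zeta^kq^{-k}W_k^2).$$
These relations prove (17) at $k+1$. By a) and (18), $d_k\asymp q^k$ for all $k$ if $k_0$ is large.

From $D\nu=a_k-D(g_k-\nu)$ we get $|D_{12}|\le ck^2W_k$. The first component of the formula for $a_{k+1}$ therefore reads
$$b_{k+1}=b_k+d_k(\tau_k-\tau_{k+1})+O(\zeta^kW_k).$$
Since $b_{k_0}=0$, for large $k_0$ we conclude that

$$|b_{k_0+1}|\le1,\qquad b_{k+1}-b_k\asymp q^k\tau_k\quad(k>k_0). \tag{19}$$

c) *The steps $k_0<k<k_1$.* Here $W_k=1$, and $|b_k|\le c\ln k$ by (19). Since $\sigma<1$, we may choose $k_0$, depending on $N$, so that
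$$|\gamma_k|+\tau_k|b_k|\le cq^{-k}k^{-1}\ln k\le\eta\varphi_k$$
in this range, and so that $q^{-k}/k\le\delta w_{k+N}$ for all $k>k_0$. By (11) and (15), $0<\rho_k\le\kappa$, and $y_k\ge r_{k+N}$ for all $k\le k_1$. This gives the inequalities in (13) up to $k_1$.

By (19), $b_{k+1}-b_k\asymp1/k$ in this range. We may therefore fix $k_1$ so large that $b_{k_1}\ge2q/\delta$ and $\delta k_1\ge1$.

d) *The steps $k\ge k_1$.* By (19), $b_k\ge\max\{2q/\delta,W_k/c\}$. Hence
$$\tau_kb_k\ge q^{-k}W_k^2/(ck)\ge2|\gamma_k|,$$
and (11) yields

$$\tfrac12\tau_kb_k\le|\rho_k|\le2\tau_kb_k\le2k^2q^{-k/9}\le\kappa. \tag{20}$$

Write $\tau_k=\delta q^{-U_k}$ and $U_k=k-h_k$. Then $U_k>0$, and there is a constant $h^*$, independent of the freedom left in (16), such that
$$|\rho_k|\ge q^{-U_k+\max\{1,\,h_k-h^*\}}.$$
We now fix the sequence $\tau_k$ by

$$h_{k+1}=h_k+\min\Big\{\frac49,\ \frac{\max\{1,h_k-h^*\}}{U_k}\Big\}\qquad(k\ge k_1). \tag{21}$$

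This agrees with (16), and
$$\tfrac12(U_{k+1}^2-U_k^2)\ge U_k(U_{k+1}-U_k)\ge U_k-\max\{1,h_k-h^*\}.$$
The inequality $|y_k|\ge q^{-U_k^2/2}$ is equivalent to $\tau_k\le\delta\omega_q(|y_k|)$. It holds at $k_1$ by c), and the last two estimates carry it to all $k\ge k_1$.

We show that the increment in (21) is eventually $4/9$. Since $U_k\le k-h_{k_1}$, the series $\sum1/U_k$ diverges, and so $h_k\to\infty$. Once $h_k\ge h^*+1$, put $V_k=(h_k-h^*)/U_k>0$. While $V_k<4/9$, formula (21) gives
$$V_{k+1}=V_k+V_k^2/U_{k+1}.$$
Thus $V_k\ge4/9$ after finitely many steps. From then on $V_{k+1}=(V_kU_k+4/9)/(U_k+5/9)$ lies between $V_k$ and $4/5$, so it remains at least $4/9$.

From now on constants may depend on all the choices already made, but not on $n$. For large $k$, (19) and (20) give
$$\tau_k\asymp q^{-5k/9},\qquad b_k\asymp q^{4k/9},\qquad|\rho_k|\asymp q^{-k/9}.$$
Hence $|y_k|=q^{-k^2/18+O(k)}$ and $\omega_q(|y_k|)\asymp q^{-k/3}$. Also

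$$(D_k)_{11}\asymp q^k,\qquad(D_k)_{12}=b_k+\tau_kd_k\asymp q^{4k/9},\qquad(D_k)_{22}=1-\rho_k+\tau_k(D_k)_{12}\to1. \tag{22}$$

e) *The escape.* Keep the run for $k<n$, but set $g_n=(q^{-2n/5},1)^T$ and $g_k=\nu$ for $k>n$. Since $2/5>1/3$, condition (13) holds for large $n$.

Let $D=D_{n-1}$, $Dg_n=(A_1,A_2)^T$ and $t=g_n^TDg_n$. By (22),
$$A_1\asymp q^{3n/5},\qquad A_2\asymp q^{2n/45},\qquad t\to\infty,\qquad R:=A_1/A_2\asymp q^{5n/9}.$$
With $z=D^{1/2}g_n$ we have $Y=zz^T+\alpha_nD$ and $\alpha_n\|D\|\to0$. Hence
$$p(Y)=\epsilon t^{q-2}zz^T+O(t^{q-2}),\qquad\epsilon=(-1)^{q-1}.$$
Since $A_i/\sqrt{D_{ii}}\to\infty$ for $i=1,2$, this gives
$$\epsilon(D_n)_{ij}=t^{q-2}\big(A_iA_j+O(\sqrt{D_{ii}D_{jj}})\big)=(1+o(1))\,t^{q-2}A_iA_j .$$
Let $\Gamma$ be the convex cone $\{v:\ |v_1-Rv_2|\le Rv_2/10\}$, which lies in the first quadrant. For large $n$ the following holds at $k=n$:

$$\text{the columns of }\epsilon D_k\text{ lie in }\Gamma,\qquad\epsilon(D_k)_{22}>10. \tag{23}$$

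To carry (23) from $k$ to $k+1$, put $X=\operatorname{diag}(\alpha_{k+1},1+\alpha_{k+1})D_k$, so that $D_{k+1}=D_kp(X)$. It suffices to show that $p(X)$ has nonnegative entries and $p(X)_{22}\ge1$.

For even $q$ this is clear, because $I-X$ has nonnegative entries. For odd $q$ the entries of $X$ are nonnegative and $X_{22}>10$. The matrix $(X-sI)^2$ has diagonal entries $(X_{ii}-s)^2+X_{12}X_{21}$ and off-diagonal entries $X_{ij}(\operatorname{tr}X-2s)$. These are nonnegative for $s=1,2$, and the assertion follows from the identity
$$2p(X)=I+(X-I)^{q-1}+(X-2I)^2\sum_{j=0}^{(q-3)/2}(X-I)^{2j}.$$

Thus (23) holds for all $k\ge n$. For these $k$ we have $\epsilon a_k\in\Gamma$ and $|(a_k)_2|>10$, which completes the proof of (12). Summing the steps, we find for $k>n$ that
$$|u_k-u_n|\ge R|y_k-y_n|-\frac R{10}\sum_{i=n}^{k-1}|y_{i+1}-y_i|\ge\frac R2|y_k|.$$
For $j\le n$, on the other hand,
$$|u_j-u_n|\le\sum_{i=j}^{n-1}|b_i||y_i|\le cq^{4n/9}|y_j|.$$
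If $|x_k-x_j|\le|y_j|/2$, then $|y_k|\ge|y_j|/2$, and the two estimates give $R\le cq^{4n/9}$. The same bound follows, with $j=0$, if $x_k\in K$, because $|u|$ and $1/|y|$ are bounded on $K$. As $R\asymp q^{5n/9}$, this proves (14) for large $n$.

f) *The function.* Construct runs one after another, with $L\downarrow L_q$ and $\delta\downarrow0$, so that their initial abscissas accumulate at every real number. Call the points $x_0,\dots,x_n$ of each run its *nodes*. Start each run so close to $Z$ that all nodes, listed in order as $z_1,z_2,\dots$, have heights $t_j=\operatorname{dist}(z_j,Z)$ with $t_{j+1}\le\kappa t_j$ and $t_1$ small.

The closed discs with centres $z_j$ and radii $s_j=(1-\kappa)t_j/4$ are pairwise disjoint and miss $Z$. For each run let $K$ be the union of the discs of the earlier runs. By (14), its points with $k>n$ miss these discs and its own. By (12), they also miss the discs of all later runs.

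Let $v_j$ be the vector $g_k-\nu$ belonging to the node $z_j$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $l_j=\ln\ln(1/t_j)$ put
$$\psi_j(x)=\chi\Big(\frac1{l_j}\ln\frac{s_j}{|x-z_j|}\Big)\,v_j^T(x-z_j),\qquad F(x)=y+\sum_j\psi_j(x).$$
The function $\psi_j$ is supported in the $j$-th disc. It equals $v_j^T(x-z_j)$ within the distance $\varrho_j=s_je^{-l_j}$ of $z_j$. Differentiation shows that $\nabla\psi_j$ is everywhere within $c|v_j|/l_j$ of the segment $[0,v_j]$, and that
$$\|\nabla^2\psi_j\|\le c|v_j|/(l_j\varrho_j).$$
The supports are disjoint and $v_j\to0$, so the series converges in $C^1$. It is locally finite outside $Z$. For small $t_1$ we obtain 1°.

At every point of every run, $F(x_k)=y_k$ and $\nabla F(x_k)=g_k$. The runs are therefore trajectories of (2) for $F$, and (12) gives 3°.

It remains to estimate $\omega(t)$ as $t\to0$. By Lemma 1, $\omega_q(\varrho_j)/\omega_q(t_j)\to1$. Split the series according to whether $\varrho_j>t$ or $\varrho_j\le t$.

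The first part contributes at most
$$\max_{\varrho_j>t}\frac{c\,t\,\omega_q(\varrho_j)}{l_j\varrho_j}=o(\omega_q(t)).$$
Here we used that $l_j\to\infty$, that $\omega_q(t)/t$ is decreasing for small $t$, and that $t=o(\omega_q(t))$.

By (13), the gradient of the second part is everywhere within $o(\omega_q(t))$ of the segment $[0,L_q\omega_q(t)\nu]$. This part contributes at most $(L_q+o(1))\omega_q(t)$.

Hence $\ell\le L_q$. Strict inequality would contradict Theorem 1 and 3°, so 2° holds. ∎

Note 2. The failure is caused by the recurrence for $D_k$. Apply the ordinary Levenberg–Marquardt method, $D_k=M_k^{-1}$, to the same $F$ with any parameters satisfying (3). With $g=\nabla F(x_k)$,
$$|F(x_{k+1})|\le\frac{\alpha_k+|g|\,\omega(|x_{k+1}-x_k|)}{\alpha_k+|g|^2}\,|F(x_k)|.$$
Since $|g|\ge9/10$ and $\omega\le1/5$, that method converges superlinearly from every point of the plane.

Note 3. If the $\alpha_k$ are prescribed in advance, each divergent starting point constructed above has a neighbourhood of such points. Indeed, at some step $|y_k|>1$, the entries of $\epsilon D_k$ are positive, and $\epsilon(D_k)_{22}>10$. These conditions are open. Since $F=y$ for $|y|>1$, they imply divergence by the argument following (23).

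Note 4. For $2\le q'<q$ we have $\omega_q=o(\omega_{q'})$. On the function of Theorem 2, with the same parameter rule, every method of order $q'<q$ therefore converges locally by Theorem 1, while the method of order $q$ does not.

**3. Conclusion.** For the methods (2) with parameters (3), under condition (A) or (B), the Lipschitz condition on the derivative can be weakened to
$$\limsup_{t\to0}\ C\,\omega(t)\exp\sqrt{2\ln q\,\ln(1/t)}<\frac1{e\sqrt q},$$
and no larger constant is possible. Raising the order $q$ strictly increases the smoothness required. The example diverges in exact arithmetic after a very large number of steps, so it limits convergence theorems and does not predict floating-point behaviour. Parameters that decrease more slowly than in (3) have not been considered.

## SUMMARY

We study Levenberg–Marquardt methods in which the inverse operator is computed once and then updated by one hyperpower step of order $q$ per iteration, with nonincreasing regularization $O(\xi^k)$, $\xi<1/q$. Assume either a local error bound with constant $C$, or pseudoinverses bounded by $C$ together with a condition on the range projectors. The methods then converge locally and R-superlinearly in Hilbert space if, for small $t$, the derivative has modulus of continuity at most $L\exp(-\sqrt{2\ln q\ln(1/t)})$ with $CL<1/(e\sqrt q)$. The constant is sharp: at the threshold there is one equation in two unknowns for which the iterates escape to infinity from points arbitrarily close to every solution.
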